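# Identification of Successive Unobservable Cyber Data Attacks up to the Capacity of a Two-Dimensional Power Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**—Low-rank methods provably identify successive unobservable attacks on phasor measurement unit (PMU) data when the number of attacked buses is of order $n/r$, where $n$ is the number of buses and $r$ is the rank. We determine the true limit when the low rank comes from Kirchhoff's law. In a two-dimensional grid with generic admittances and $r$ evenly spread sources, every attack on at most $k$ buses is identifiable if and only if $k<d/2$, where $d=\Theta(\min\{n,(n/r)^2\})$ is an explicit graph parameter. We give a method that identifies $(1-\delta)d/2$ attacked buses in quasi-polynomial time and $d^{1-o(1)}/2$ in polynomial time. It knows neither the loads, the source locations, nor the dynamics. When $r=o(\sqrt n)$, it withstands an intruder who controls any fixed fraction of the buses below one half.

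**Index Terms**—cyber data attacks, low-rank matrix, robust subspace recovery, synchrophasor measurements, unique continuation.

## I. Introduction

An intruder who knows the configuration of a power system can alter its measurements so that they agree with a false state [2], [3]. No residual test at a single time instant reveals such an attack.

Gao *et al.* [1] showed that a series of these attacks can nevertheless be identified, because the actual PMU data form a low-rank matrix. Their convex program tolerates at best $O(n/r)$ attacked buses. It reaches this order in densely connected networks, while its guarantee at bounded bus degree is a constant.

The same order $n/r$ appears throughout robust subspace recovery [4]–[6], and Hardt and Moitra [5] gave evidence that their threshold is a computational barrier for general data. Constant outlier fractions have been reached under distributional assumptions on the clean columns [7], [8]. These results do not say how many attacked buses a *power grid* can withstand.

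This paper answers that question for two-dimensional grids. Kirchhoff's law is local, so the buses at which a feasible state vanishes form a region with a short boundary. We use this fact to merge buses into larger and larger clusters, while very few clean buses become mixed with attacked ones.

We make three contributions.

1. We find the exact identification threshold $d/2$, and show that $d=\Theta(\min\{n,(n/r)^2\})$ for evenly spread sources.
2. We give a method that comes arbitrarily close to this threshold in quasi-polynomial time and attains its exponent in polynomial time. This is the main result. The method is local and allows some buses to be unmeasured.
3. If the admittances and source locations are known, we recover the actual voltages at the attacked buses. This covers the attacks of [9], [10], which bypass the method of [1].

Section II states the model and reviews related work. Sections III and IV treat noiseless and noisy measurements, and Section V concludes. The longer proofs are in the Appendix.

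## II. Problem Formulation and Related Work

### A. Origin of the low rank

Let $Y\in\mathbb C^{n\times n}$ be the bus admittance matrix, with the load admittances included in its diagonal. It is symmetric, and $Y_{ij}=0$ for distinct buses that share no line.

A set $\mathcal G$ of $r\ge1$ buses, the *sources*, inject arbitrary time-varying currents. They represent generators and varying loads. All other loads have constant admittance during the observation period, as in the classical transient stability model. The voltage vector therefore always lies in the space of *feasible states*
$$\mathcal V=\{v\in\mathbb C^n:\ (Yv)_j=0\text{ for all }j\notin\mathcal G\}.$$

We assume that $Y$ is *generic*: a square submatrix is nonsingular whenever its rows can be matched to its columns through equal or adjacent buses. Almost all line and load admittances have this property (Appendix A). In particular, $\dim\mathcal V=r$.

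The rows of $\bar X\in\mathbb C^{t\times n}$ are the actual states at $t$ instants. They are arbitrary elements of $\mathcal V$, so $\operatorname{rank}\bar X\le r$. Our comparisons with the order $n/r$ refer to the case of equality.

**Table I: Notations**

| Symbol | Meaning |
|---|---|
| $X_j$, $X_E$ | column $j$ of $X$, and the columns indexed by $E$ |
| $v1_S$ | the vector $v$ with its entries outside $S$ set to zero |
| $\Gamma(S)$ | the buses in $S$ or adjacent to $S$ |
| $\partial S$ | $\Gamma(S)\setminus S$ |
| $\operatorname{cl}(E)$ | the buses $j$ such that every feasible state vanishing on $E$ vanishes at $j$ |

### B. Unobservable attacks and problem formulation

Let $W$ be the known matrix that maps a state to the PMU channels. Under successive unobservable attacks, the operator receives
$$M=(\bar X+\bar C)W^T.$$
Bus $j$ is *attacked* if $\bar C_j\ne0$, and *clean* otherwise. We use the bus-level form of the assumption in [1]:
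$$\text{no nonzero column of }\bar C\text{ lies in the column space of }\bar X.\tag{1}$$
The attack is otherwise arbitrary. It may have rank one, and it may depend on $Y$, $\bar X$, and the identification method.

Bus $j$ is *visible* if the $j$th unit vector lies in the row space of $W$, and *hidden* otherwise. For a visible bus, the operator can compute $Z_j=\bar X_j+\bar C_j$ from $M$. The problem is to decide which visible buses are attacked. The loads and $\mathcal G$ are unknown. Kirchhoff's law thus gives no direct test of a single snapshot, since any vector with nonzero entries is feasible for some loads.

A set $E$ of visible buses *explains* a visible bus $j$ if $Z_j$ lies in the column space of $Z_E$. We use only two properties of this test.

- **(P1)** If $j$ is clean and $j\in\operatorname{cl}(E_0)$ for a set $E_0\subseteq E$ of clean buses, then $E$ explains $j$.
- **(P2)** A set of clean buses explains no attacked bus.

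(P1) holds because, on $\mathcal V$, the coordinate $v_j$ is a fixed linear combination of the coordinates in $E_0$. (P2) follows from (1).

Define
$$\sigma(S)=|\partial S|-|\mathcal G\cap\Gamma(S)|,\qquad d=\min\{|S|:\ \sigma(S)<0\}.\tag{2}$$
The set of all buses has $\sigma=-r$, so $d\le n$. The next statement holds for every topology.

**Proposition 1.** *The smallest support of a nonzero feasible state has size $d$. Suppose that all buses are visible and at most $k$ are attacked.*

*(a) If $2k<d$, then $M$ determines the attacked set.*

*(b) If $2k\ge d$ and $t>r$, then no method always finds the attacked set, even if $Y$ and $\mathcal G$ are known and $\operatorname{rank}\bar X=r$.*

The proof of (a) searches over about $\binom nk$ sets. Our task is to reach the same threshold efficiently.

### C. Two-dimensional grids

Assign the buses to the cells of an $\ell\times\ell$ array, where $\ell$ is a power of two. The *distance* between two buses is the $\ell_\infty$ distance between their cells. Let $B(x,\rho)$ be the set of buses within distance $\rho$ of $x$. For an integer $\Lambda\ge1$, the grid is a *$\Lambda$-mesh* if:

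- every cell holds between $1$ and $\Lambda$ buses;
- the ends of every line are at distance at most $1$;
- any two buses at distance at most $1$ are joined by a path of at most $\Lambda$ lines.

The operator knows the assignment. Irregular wiring, crossing lines, and short radial branches are allowed. A longer line can be accommodated by deleting it and counting its ends as sources.

A nonempty set of buses is *linked* if it is connected when buses at most two lines apart are regarded as neighbors. For $0<\gamma\le1$, the grid is *$\gamma$-regular* if
$$\sigma(S)+1\ge\gamma\sqrt{|S|}\quad\text{for every linked }S\text{ with }|S|\le\gamma d.\tag{3}$$
Every grid satisfies (3) for some $\gamma>0$. Theorem 2 shows that $\gamma$ is a constant when the sources are evenly spread.

### D. Connections to existing work

Ref. [1] uses the network only through $W$. Chu *et al.* [10] add Kirchhoff's law at known zero-injection buses to the residual test.

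Local tests of this kind do not settle our problem. A forged region can obey Kirchhoff's law internally, and a ring of $k$ attacked buses can enclose about $k^2$ clean ones. Discarding all enclosed regions leads to a requirement $k^2\lesssim d$, which is no better than $n/r$.

Several ingredients have close precedents.

- Lemma 1 and Proposition 1 rest on the classical relation between generic rank and matchings [11]. Zhao, Goldsmith, and Poor [12] gave a vertex-cut formula for the sparsest unobservable attack in a different model.
- The bound $d=O((n/r)^2)$ is the analogue of the bound of Bravyi, Poulin, and Terhal [13] for two-dimensional classical codes.
- Lemma 2 is a unique continuation statement. Such statements for discrete harmonic functions appear in [14], [15]. Our proof imitates the density estimate for minimal surfaces.
- Multiscale decoders exist for topological codes with known parity checks [16], [17]. Here the checks are unknown.
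- Discarding disagreeing pairs comes from majority algorithms [18]. Discarding batches that are mostly bad is the filtering principle of robust statistics [19].

The new elements are the interface bound of Lemma 3 and the identification method built on it. To our knowledge, no earlier efficient method for this problem exceeds $n/r$ by a polynomial factor without distributional assumptions.

## III. Attack Identification without Noise

### A. Identification method and guarantee

The method takes an integer $K$ with $2\le K\le d$ and an integer accuracy parameter $h\ge10$. Set
$$\kappa=\frac{\gamma^2}{270\Lambda},\qquad c_1=\frac{5\cdot10^5\Lambda^6}{\kappa^2},\qquad c_2=\frac{\kappa}{6000\Lambda^2},$$
$$R=\lceil\sqrt K/\kappa\rceil,\qquad A=\lceil200c_1h(h+1)/\kappa^2\rceil.$$

For each bus $x$, fix a square subarray that contains $B(x,R)$ and whose side is a power of two not exceeding $6R$. It may be the whole array. Its buses form the *window* $\Omega_x$, and $|\Omega_x|\le144\Lambda K/\kappa^2$.

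The method maintains disjoint *clusters* of a common size $s$. With each $s$ we associate
$$\rho=\lceil6\sqrt{(h+1)s}\,\rceil,\qquad a=A\rho,\qquad m=\frac{(h+1)c_1a\rho}{s},\qquad\theta=\frac{\kappa^2a^2}{2}.\tag{4}$$

A family of clusters explains a bus if its union does, and it explains a cluster if it explains every bus of that cluster. It *splits* a pair of clusters if it contains one of them and does not explain the other.

---

**Method 1: Identification at a visible bus $x$**

Order the buses of $\Omega_x$ cell by cell along the Hilbert curve. Discard the hidden buses, make every visible bus a cluster, and set $s=1$.

**While** $a\le c_2\sqrt K$, perform the following round.

1. If the number of clusters is odd, discard the last one. Pair the others consecutively.
2. Discard every pair that, from its first bus to its last, spans more than $2s(h+1)$ positions of the original order.
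3. Tile the window by $a\times a$ squares $Q$, truncated at the far edges. Assign each pair to the square that holds its first bus. Let $Q^+$ be the set of all buses of the grid within distance $2a$ of $Q$. A *family at $Q$* is any set of clusters that survived Step 2 and meet $Q^+$. For each $Q$, go through these families in turn. If one splits more than $m$ remaining pairs of $Q$, discard those pairs.
4. Call a family at $Q$ *full* if fewer than $\theta$ buses of $Q^+$ lie outside its union. Call a cluster in a pair of $Q$ *suspect* if some full family at $Q$ does not explain it. For each $Q$, if at most $m$ remaining pairs of $Q$ have exactly one suspect cluster, discard those pairs.
5. Merge each remaining pair into one cluster, double $s$, and update (4).

Let $D$ be the number of discarded buses. Call a family of final clusters *admissible* if the final clusters it omits contain fewer than $(K-D)/2$ buses in total.

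**Return** "attacked" if some admissible family does not explain $x$, and "clean" otherwise.

---

**Theorem 1.** *Consider a $\gamma$-regular $\Lambda$-mesh with generic $Y$, and assume (1). Let $2\le K\le d$ and $h\ge10$. Suppose that $\Omega_x$ contains $e$ hidden buses and $k$ visible attacked buses, where*
$$e+2k\le K^{1-6/h}.\tag{5}$$
*Then Method 1 correctly decides whether $x$ is attacked. It uses $2^{Ch^5}\operatorname{poly}(K,t)$ arithmetic operations, where $C$ is polynomial in $\Lambda$ and $1/\gamma$.*

Condition (5) concerns one window only, so attacks elsewhere do not affect the verdict. If it holds in every window, Lemma 2 below shows that no nonzero feasible state vanishes on all clean visible buses. Their columns then span the column space of $\bar X$, which is therefore recovered as in [1].

### B. Discussion of $d$ and $\gamma$

Call the sources *evenly spread* if any two are at distance at least $\Lambda^{-1}\sqrt{n/r}$, a constant fraction of their average spacing.

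**Theorem 2.** *There are constants $c_0,\gamma>0$, depending only on $\Lambda$, such that every $\Lambda$-mesh with $r\le c_0n$ evenly spread sources is $\gamma$-regular and satisfies*
$$d=\Theta\big(\min\{n,(n/r)^2\}\big),\qquad d\ge n-O(r^2).$$
*The upper bound on $d$ holds for every placement of the sources. The implied constants depend only on $\Lambda$.*

Apply Theorem 1 with $K=d$, taking either $h=\max\{10,\lceil6\delta^{-1}\ln d\rceil\}$ or $h=\max\{10,\lceil(\log n)^{1/5}\rceil\}$. This gives the following.

**Corollary 1.** *Fix $\Lambda$. In the setting of Theorem 2, let $Y$ be generic, let all buses be visible, and assume (1).*

*(a) For $0<\delta<1$, every attack on at most $(1-\delta)d/2$ buses is identified in time $2^{O((\delta^{-1}\log d)^5)}\operatorname{poly}(n,t)$.*

*(b) Every attack on at most $\frac12d^{\,1-6(\log n)^{-1/5}}$ buses is identified in time $\operatorname{poly}(n,t)$.*

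By Proposition 1, the constant $1/2$ in (a) is optimal. For $r=n^{3/4}$, the order of the tolerance rises from $n^{1/4}$ to $n^{1/2}$. For $r=o(\sqrt n)$, we have $d=(1-o(1))n$, so any fixed fraction below one half is tolerated.

More knowledge of the grid removes assumption (1).

**Corollary 2.** *In the setting of Theorem 1, let $Y$ and $\mathcal G$ be known, and let (5) hold in every window. Then all of $\bar X$ is recovered exactly, whether or not (1) holds.*

*Proof.* Let the rows of $X^0$ be a basis of $\mathcal V$, and place them above the reported data. The actual matrix becomes $[X^0;\bar X]$ and the attack becomes $[0;\bar C]$. Since $X^0z=0$ implies $\bar Xz=0$, the enlarged data satisfy (1). Method 1 therefore finds the clean visible buses. A feasible state is determined by its values at these buses, so solving a linear system gives $\bar X$. ∎

### C. Proof sketch of Theorem 1

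The first lemma is the only place where the analysis needs genericity.

**Lemma 1.** *Every nonzero $v\in\mathbb C^n$ with support $S$ satisfies $|\partial S|<|\operatorname{supp}(Yv)|$.*

Applied to truncations of a feasible state in a $\gamma$-regular $\Lambda$-mesh, it shows that the support is thick and has a thin interface with its complement.

**Lemma 2.** *If $v\in\mathcal V$ and $v_x\ne0$, then for every $\rho\ge0$,*
$$|\operatorname{supp}(v)\cap B(x,\rho)|\ge\min\{d,\kappa^2\rho^2\}.$$

**Lemma 3.** *Let $v\in\mathcal V$ have support $S$. Let $1\le\rho\le a$ be integers with $121\Lambda^3a^2<d$, and let $Q$ be a rectangle of cells with sides at most $a$. At most $c_1a\rho$ buses outside $S$ are both within distance $a$ of $Q$ and within distance $\rho$ of $S$.*

Call a cluster *tainted* if it contains an attacked bus, and *clean* otherwise. A pair is *clean* if both its clusters are clean, and *mixed* if exactly one is.

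By Lemma 3, every family splits few clean pairs, even if the family contains forged data. On the other hand, the family of all clean clusters splits every mixed pair. Step 3 thus removes almost all mixed pairs at little cost. Step 4 removes the rest wherever the attack is sparse.

To measure the cost, let $D$ be the current number of discarded buses, let $T$ be the number of buses in tainted clusters, and put
$$\Phi=D+2T.$$
Initially $\Phi=e+2k$.

**Lemma 4.** *After one round, the new value of $\Phi$ is at most $(1+1/h)^3\Phi+65\Lambda aR/h$.*

There are at most $\log_2K$ rounds, so (5) keeps $\Phi$ below $K$. Only $O(h^5)$ clusters remain at the end, and the search of Proposition 1(a) can be carried out on them. Appendix F gives the details.

## IV. Attack Identification with Noise

Now let $Z=\bar X+\bar C+N$ on the visible buses, where $N$ has spectral norm at most $\eta$.

Whenever $j\in\operatorname{cl}(E)$, there is a vector $\alpha$ with $v_j=\sum_{i\in E}\alpha_iv_i$ for all $v\in\mathcal V$. Let $\beta$ be a given bound such that $\alpha$ can always be chosen with $\|\alpha\|_2\le\beta$. Redefine "$E$ explains $j$" by the convex test
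$$\min_{\|\alpha\|_2\le\beta}\|Z_j-Z_E\alpha\|_2\le(1+\beta)\eta.\tag{6}$$

**Theorem 3.** *Assume the hypotheses of Theorem 1. Suppose that every nonzero column of $\bar C$ is at distance more than $2(1+\beta)\eta$ from the column space of $\bar X$. Then Method 1 with test (6) correctly decides whether $x$ is attacked.*

*Proof.* It suffices to check (P1) and (P2). For $\|\alpha\|_2\le\beta$, the noise contributes at most $(1+\beta)\eta$ to the residual. In (P1), the exact relation leaves only this contribution. In (P2), the noiseless residual is $\bar C_j$ plus a vector in the column space of $\bar X$. Its norm exceeds $2(1+\beta)\eta$, so (6) fails. ∎

The constant $\beta$ is finite, but we do not bound it. Unique continuation is typically ill-conditioned, and $\beta$ may be exponentially large. Theorem 3 therefore gives stability under sufficiently small noise. It is not a guarantee at the accuracy of present PMUs.

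## V. Conclusion

For two-dimensional grids with evenly spread sources, the identification capacity under successive unobservable attacks is $d/2=\Theta(\min\{n,(n/r)^2\})$. It can be approached without a model of the loads or dynamics.

The result is theoretical: the constants are large, and we report no simulations. Three questions remain open: a constant fraction of the capacity in polynomial time, the capacity at a given noise level, and efficient methods for more general topologies.

## Appendix

### A. Genericity and proof of Lemma 1

Consider a square submatrix and a bijection $\pi$ from its columns to its rows with $\pi(j)\in\Gamma(\{j\})$. The arcs $j\to\pi(j)$ form disjoint paths and cycles, where loops count as cycles.

Set $Y_{jj}=1$ for buses on cycles, set $Y_{ij}=Y_{ji}=1$ for consecutive buses on paths, and set all other entries to zero. The submatrix becomes block diagonal. The cycles give an identity block. A path $j_0,\dots,j_q$ gives a block with rows $j_1,\dots,j_q$ and columns $j_0,\dots,j_{q-1}$, which is triangular with unit diagonal.

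The determinant is thus a nonzero polynomial in the free entries of the symmetric matrix $Y$. There are finitely many such polynomials, so almost every $Y$ is generic.

To prove Lemma 1, let $J=\Gamma(S)\setminus\operatorname{supp}(Yv)$. Let $H$ be the submatrix of $Y$ with rows $J$ and columns $S$. It annihilates the restriction of $v$ to $S$. We claim that its rows are independent.

Otherwise, take a minimal dependent set $J'$ of rows. By genericity, $J'$ cannot be matched into $S$. By Hall's theorem, some subset of $J'$ has fewer neighbors in $S$ than elements. That subset is dependent, so it equals $J'$.

The rows in $J'$ therefore have rank $|J'|-1$ and are supported on the set $\Gamma(J')\cap S$, which has at most $|J'|-1$ elements. They force $v$ to vanish on this set. The set is nonempty because $J'\subseteq\Gamma(S)$, which contradicts the definition of $S$.

Hence $|J|=\operatorname{rank}H<|S|$. Since $\operatorname{supp}(Yv)\subseteq\Gamma(S)$, we have $|J|=|S|+|\partial S|-|\operatorname{supp}(Yv)|$, and the lemma follows. ∎

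### B. Proof of Proposition 1

A vector supported in $S$ is feasible if it satisfies $|\Gamma(S)\setminus\mathcal G|=|S|+\sigma(S)$ homogeneous equations. If $\sigma(S)<0$, a nonzero solution exists. Conversely, a nonzero feasible $v$ with support $S$ has $\operatorname{supp}(Yv)\subseteq\mathcal G\cap\Gamma(S)$, so Lemma 1 gives $\sigma(S)<0$.

(a) If $E$ omits at most $k$ buses, its clean part omits fewer than $d$. By (P1), $E$ explains every clean bus. By (P2), the set of all clean buses explains no attacked bus. Thus a bus is attacked exactly when some such $E$ fails to explain it.

(b) Let $v\in\mathcal V$ have support of size $d$, and partition the support into sets $S_1,S_2$ of size at most $k$. Let the first $r$ rows of $X$ be a basis of $\mathcal V$, and let the other rows be zero. Let $u\in\mathbb C^t$ be the last unit vector, and put $X'=X+uv^T$.

Both matrices have feasible rows and rank $r$. A vector in either column space is zero if its first $r$ entries vanish, so $u$ lies in neither. The identity
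$$X+u(v1_{S_1})^T=X'-u(v1_{S_2})^T$$
gives two instances that satisfy (1), produce the same data, and have different attacked sets. ∎

### C. Proof of Lemma 2

*Step 1: growth up to size $\gamma d$.* Put $\kappa_0=\gamma/(54\Lambda)$, so that $\kappa=\gamma\kappa_0/5$. Let $S_0=\{x\}$, and let $S_{i+1}$ consist of the buses of $\operatorname{supp}(v)$ at most two lines from $S_i$. Then $S_i$ is linked and lies in $B(x,2i)$.

If $Y(v1_{S_i})$ is nonzero at a bus $j\notin\mathcal G$, then so is $Y(v-v1_{S_i})$. This forces $j\in\Gamma(S_{i+1}\setminus S_i)$. Since $|\Gamma(\{y\})|\le9\Lambda$ for every bus $y$, Lemma 1 gives
$$\sigma(S_i)+1\le9\Lambda\,(|S_{i+1}|-|S_i|).$$
As long as $|S_i|\le\gamma d$, (3) yields
$$|S_{i+1}|\ge|S_i|+6\kappa_0\sqrt{|S_i|}\ge\big(\sqrt{|S_i|}+2\kappa_0\big)^2.$$
Taking $i=\lfloor\rho/2\rfloor$ and using $1+2i\kappa_0\ge\kappa_0\rho$, we obtain
$$|\operatorname{supp}(v)\cap B(x,\rho)|\ge\min\{\gamma d,\kappa_0^2\rho^2\}.\tag{7}$$

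*Step 2: from $\gamma d$ to $d$.* Let $R_0=\sqrt{\gamma d}/\kappa_0\ge54$ and $R_1=5R_0/\gamma$. For $\rho\le R_1$, the right side of (7) is at least $\kappa^2\rho^2$. It remains to find $d$ buses of the support in $B(x,R_1)$.

Let $S$ be the linked component of $\operatorname{supp}(v)$ that contains $x$. Different components have disjoint sets $\Gamma(\cdot)$, so $v1_S$ is feasible and $|S|\ge d$. We are done if $S\subseteq B(x,R_1)$.

Otherwise, for each integer $0\le i<1/\gamma$, the set $S$ contains a bus $x_i$ whose distance from $x$ lies in $[3iR_0,3iR_0+2)$. The balls $B(x_i,R_0)$ are disjoint and lie in $B(x,R_1)$. By (7), each contains at least $\gamma d$ buses of the support. Together they contain at least $d$. ∎

### D. Proof of Lemma 3

Given a set $S$, call a cell *marked* if it is within distance $\Lambda$ of $\partial S$. Each bus of $\partial S$ marks at most $9\Lambda^2$ cells. We use the following fact.

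**(F)** A path of touching cells that holds both a bus of $S$ and a bus outside $S$ contains a marked cell.

Indeed, such a path holds two buses at distance at most $1$, exactly one of which is in $S$. They are joined by at most $\Lambda$ lines, and this connection visits $\partial S$.

Call the buses counted in the lemma *exposed*, and assume that there is one.

*Step 1: few cells are marked.* Let $B$ be the set of buses within distance $3a+\Lambda+1$ of $Q$. It fills a rectangle with sides at most $w=11\Lambda a$. Since $|B|\le\Lambda w^2<d$, we have $\sigma(B)\ge0$, and hence
$$|\mathcal G\cap\Gamma(B)|\le|\partial B|\le\Lambda(4w+4).$$

The vector $v1_B$ is nonzero. The support of $Y(v1_B)$ lies in the union of $\mathcal G\cap\Gamma(B)$, $\partial B$, and the outermost cells of $B$. By Lemma 1,
$$|\partial(S\cap B)|<2\Lambda(4w+4)+4\Lambda w\le220\Lambda^2a.$$
Every bus of $\partial S$ within distance $3a+\Lambda$ of $Q$ belongs to $\partial(S\cap B)$. Thus at most $1980\Lambda^4a$ marked cells are within distance $3a$ of $Q$.

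*Step 2: double counting.* Consider the pairs $(x,y)$ with $x$ exposed and $y\in S\cap B(x,2\rho)$. Lemma 2, applied at a bus of $S\cap B(x,\rho)$, shows that each exposed $x$ occurs in at least $\kappa^2\rho^2$ pairs.

Join the cell of $x$ to the cell of $y$ by a horizontal segment followed by a vertical one. This path stays within distance $3a$ of $Q$, and by (F) it contains a marked cell.

A given cell lies on at most $2(4\rho+1)^3\Lambda^2\le250\Lambda^2\rho^3$ of these paths. Indeed, either $x$ is in its row or $y$ is in its column, within distance $2\rho$, and the other end has at most $(4\rho+1)^2$ possible cells. The number of exposed buses is therefore at most
$$\frac{1980\Lambda^4a\cdot250\Lambda^2\rho^3}{\kappa^2\rho^2}\le c_1a\rho.\qquad∎$$

### E. Proof of Lemma 4

In every round, $a\le c_2\sqrt K$. Hence $a\le R$, $\kappa^2a^2\le d$, and $121\Lambda^3a^2<d$.

Discarding a clean pair raises $\Phi$ by $2s$, while discarding any other pair does not raise it. Merging a mixed pair raises $\Phi$ by $2s$, while other merges leave it unchanged.

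*Steps 1 and 2.* Step 1 adds at most $s$ to $\Phi$. By induction, different clusters span disjoint intervals of the order, and so do different pairs. The interval of a pair removed in Step 2 contains more than $2sh$ previously discarded buses. The value $\Phi'$ after Step 2 therefore satisfies
$$\Phi'\le(1+1/h)(\Phi+s).\tag{8}$$

In the Hilbert order, consecutive cells touch, and every aligned run of $4^i$ cells is a square of side $2^i$. Since no cell is empty, buses at most $u$ positions apart are at distance at most $4\sqrt u$. Every surviving pair thus has diameter at most $4\sqrt{2s(h+1)}\le\rho$.

*Step 3.* We claim that a family $\mathcal F$ at $Q$ splits at most $m/(h+1)$ clean pairs of $Q$.

Let $E$ be the union of the clean clusters of $\mathcal F$. A complex vector space is not a finite union of proper subspaces, so some $v\in\mathcal V$ has zero set exactly $\operatorname{cl}(E)$. Suppose that $\mathcal F$ contains one cluster $P$ of a clean pair and does not explain the other cluster $P'$. Then $v$ vanishes on $P$. By (P1), it is nonzero somewhere on $P'$.

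All $s$ buses of $P$ are therefore exposed in the sense of Lemma 3. There are at most $c_1a\rho/s=m/(h+1)$ such pairs, as claimed.

In each batch discarded in Step 3, the clean pairs are thus at most $1/h$ times as many as the other pairs. Each of the other pairs contains a tainted cluster, and there are at most $\Phi'/(2s)$ tainted clusters. Step 3 consequently adds at most $\Phi'/h$.

Let $\mathcal F_Q$ be the family of all clean clusters that survived Step 2 and meet $Q^+$. By (P2), it splits every mixed pair of $Q$. So at most $m$ mixed pairs of $Q$ remain after Step 3.

*Steps 4 and 5 in light squares.* Call $Q$ *light* if $\mathcal F_Q$ is full, and *heavy* otherwise. Let $Q$ be light and let $\mathcal F$ be any full family at $Q$. The union $E$ of its clean clusters misses fewer than $2\theta=\kappa^2a^2$ buses of $Q^+$.

Every bus $j$ in a pair of $Q$ has $B(j,a)\subseteq Q^+$, so Lemma 2 gives $j\in\operatorname{cl}(E)$. By (P1), no clean cluster in a pair of $Q$ is suspect. Every tainted one is suspect, because $\mathcal F_Q$ is full. Step 4 therefore discards exactly the remaining mixed pairs of $Q$, and neither step raises $\Phi$.

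*Steps 4 and 5 in heavy squares.* A heavy square discards at most $m$ pairs and merges at most $m$ mixed pairs. It adds at most $4ms$.

If $Q$ is heavy, then after Step 2 at least $\theta$ buses of $Q^+$ are discarded, in tainted clusters, or outside the window. At most $\Phi'$ buses are of the first two kinds. The number of buses outside the window but within distance $2a$ of it is at most
$$\Lambda(8a\cdot6R+16a^2)\le64\Lambda aR.$$
Each bus lies in at most $25$ sets $Q^+$. The heavy squares thus add at most
$$\frac{100ms}{\theta}(\Phi'+64\Lambda aR)=\frac{200(h+1)c_1}{\kappa^2A}(\Phi'+64\Lambda aR)\le\frac{\Phi'+64\Lambda aR}{h}.$$

Combining these bounds with (8), the new value is at most $(1+1/h)^3(\Phi+s)+64\Lambda aR/h$. Finally, $(1+1/h)^3s\le aR/h$, because $aR\ge\rho^2\ge36hs$. ∎

### F. Proof of Theorem 1

*Step 1: the final value of $\Phi$ is less than $K$.* If no round is run, this follows from (5). Suppose that $J\ge1$ rounds are run, with parameters $a_0,\dots,a_{J-1}$, and put $q=(1+1/h)^3\le4/3$.

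Since $2^{J-1}\le a_{J-1}^2\le c_2^2K$, we have $2^J\le K$ and $q^J\le K^{5/h}$. By (4), $a_i\le\frac76\,2^{-(J-1-i)/2}a_{J-1}$. Hence
$$\sum_{i<J}q^{J-1-i}a_i\le\frac{7/6}{1-4/(3\sqrt2)}\,a_{J-1}\le21c_2\sqrt K.$$
Lemma 4, condition (5), and $R\le2\sqrt K/\kappa$ now give
$$D+2T\le K^{1-1/h}+\frac{2730\Lambda c_2}{\kappa h}K\le K\Big(2^{-1/h}+\frac1{2h}\Big)<K.\tag{9}$$
The last step uses $2^{-u}<1-u/2$ for $0<u<1$.

*Step 2: the verdict is correct.* By (9), the family of all clean final clusters is admissible. If $x$ is attacked, this family does not explain it, by (P2).

Suppose that $x$ is clean, and take any admissible family. The union $E$ of its clean clusters misses fewer than $D+T+(K-D)/2<K$ buses of $\Omega_x$. By Lemma 2, a feasible state that is nonzero at $x$ has at least $K$ nonzero entries in $B(x,R)\subseteq\Omega_x$. Hence $x\in\operatorname{cl}(E)$, and the family explains $x$ by (P1).

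*Step 3: running time.* The clusters that meet $Q^+$ after Step 2 of a round lie within distance $3a$ of $Q$. Their number is at most $49\Lambda a^2/s=O(A^2h)=O(h^5)$.

When the loop stops, $7A\sqrt{(h+1)s}\ge a>c_2\sqrt K$. So at most $|\Omega_x|/s=O(h^5)$ final clusters remain.

Every search therefore involves $2^{O(h^5)}$ families, and every test is a Gaussian elimination. There are at most $\log_2K$ rounds and at most $|\Omega_x|$ squares per round. All implied constants are polynomial in $\Lambda$ and $1/\gamma$. ∎

### G. Proof of Theorem 2

*Step 1: upper bound.* Let $a$ be the least power of two exceeding $8\Lambda n/r$. If $a\le\ell$, tile the array by $a\times a$ squares. The buses $S$ of some square include at least $ra^2/n>8\Lambda a$ sources, while $|\partial S|\le8\Lambda a$. Thus $d\le|S|\le\Lambda a^2$. If $a>\ell$, then $d\le n\le\Lambda a^2$. In both cases,
$$d\le\min\{n,\ 256\Lambda^3(n/r)^2\}.\tag{10}$$

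*Step 2: isoperimetry.* Let $Q$ be a rectangle of cells with side ratio at most $2$. Suppose that it holds at least $u$ buses of a set $S$ and at least $u$ buses outside $S$. We claim that at least $c_3\sqrt u$ buses of $\partial S$ are within distance $\Lambda$ of $Q$, where $c_3=(9\Lambda^2\sqrt{2\Lambda})^{-1}$.

Let $\mu$ be the number of marked cells of $Q$, as in Appendix D. If $\mu$ is at least the shorter side of $Q$, then $u\le2\Lambda\mu^2$.

Otherwise, some row and some column have no marked cell. The union of all such rows and columns is connected. By (F), its buses are either all in $S$ or all outside $S$. At most $\mu^2$ cells remain, so $u\le\Lambda\mu^2$. The claim follows because each bus of $\partial S$ marks at most $9\Lambda^2$ cells.

*Step 3: sources near a linked set.* Put $b=\Lambda^{-1}\sqrt{n/r}$, and choose $c_0$ so that $b\ge40/c_3^2$. This also ensures $b>20\Lambda$. Let $S$ be linked, put $g=|\mathcal G\cap\Gamma(S)|$, and suppose that $g\ge2$.

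For each source $y\in\Gamma(S)$, let $Q_y$ be the rectangle of cells within distance $\lfloor b/4\rfloor$ of $y$. Since $\ell>b$, it has side ratio at most $2$ and at least $b^2/16$ cells. The $\Lambda$-neighborhoods of these rectangles are disjoint.

The set $S$ runs from distance at most $1$ from $y$ to distance at least $b-1$, in steps of length at most $2$. So $Q_y$ holds at least $b/10$ buses of $S$.

If $Q_y$ also holds at least $b/10$ buses outside $S$, then Step 2 gives at least two buses of $\partial S$ within distance $\Lambda$ of it. Otherwise, $Q_y$ holds at least $b^2/32$ buses of $S$. Hence
$$g\le\tfrac12|\partial S|+32|S|/b^2.$$

If $g\le1$, then $\sigma(S)+1\ge|\partial S|$. Applying Step 2 to the whole array, we obtain in either case
$$\sigma(S)+1\ge\frac{c_3}{2}\sqrt{\min\{|S|,n-|S|\}}-\frac{32\Lambda^2r}{n}|S|.\tag{11}$$

*Step 4: conclusion.* Let
$$K_0=\min\Big\{\frac n2,\ \Big(\frac{c_3n}{128\Lambda^2r}\Big)^2\Big\}.$$
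For linked $S$ with $|S|\le K_0$, (11) gives $\sigma(S)+1\ge\frac{c_3}{4}\sqrt{|S|}$. In particular, the integer $\sigma(S)$ is nonnegative.

The function $\sigma$ is additive over linked components, so a smallest set with $\sigma<0$ is linked. Therefore $d>K_0$. Together with (10), this gives the order of $d$ and bounds $K_0/d$ from below by a constant $c_4>0$ that depends only on $\Lambda$. Condition (3) holds with $\gamma=\min\{c_3/4,c_4\}$.

Finally, if $K_0=n/2$, then $d>n/2$. Applying (11) to a smallest set with $\sigma<0$ gives $n-d\le(64\Lambda^2r/c_3)^2$. If $K_0<n/2$, then $n=O(r^2)$, and the bound $d\ge n-O(r^2)$ is immediate. ∎
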